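\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\w{\omega}
\def\I{\mathcal{I}}

\begin{document}

\title{Strategy-proof and demand-nonbossy selections from the rectified strong core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{zhang} defines the rectified strong core of a Shapley-Scarf housing market with indifferences and finds elements of it by generalized top trading cycles (GTTC), an algorithm whose pointing rule is left free. We ask which allocations in this core are compatible with incentives. Call a mechanism demand-nonbossy if an agent affects the welfare of others only through the set of his best attainable objects. On the domain of all weak preferences, the allocations selected at a given profile by individually rational, Pareto efficient, strategy-proof and demand-nonbossy mechanisms are, up to indifference, exactly the outcomes of GTTC. Every such mechanism selects from the rectified strong core and is weakly group strategy-proof. Every run of GTTC is reproduced, up to indifference, by a polynomial-time mechanism with the four properties. Some rectified strong core allocations are selected by no individually rational, Pareto efficient and strategy-proof mechanism.
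\end{abstract}

\section{Introduction}

Under strict preferences, three approaches to the housing market of \citet{ss} agree. The top trading cycles algorithm (TTC) produces one allocation. That allocation is the only element of the strong core \citep{rp}. It is also the only allocation that an individually rational, Pareto efficient and strategy-proof mechanism can select \citep{ma}.

Under weak preferences the strong core may be empty. \citet{zhang} repairs it by admitting an unaffected agent to a blocking coalition only when the coalition owns the whole indifference class of his assignment. To show that the resulting \textit{rectified strong core} is nonempty, Zhang uses \textit{generalized top trading cycles} (GTTC). This algorithm has the format of the known strategy-proof extensions of TTC, but drops the pointing rules that make them strategy-proof. We thus have two nested sets, the GTTC outcomes and the rectified strong core, and neither is defined with incentives in mind. This paper asks where the third approach now leads. Can a mechanism with good incentives select any allocation in the rectified strong core? Can it select one outside? Does free pointing produce outcomes that no such mechanism would choose?

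We answer these questions for mechanisms that are defined for all weak preferences and satisfy Ma's three axioms together with a form of nonbossiness. The usual form contradicts Ma's axioms once ties are allowed, so we adapt it. Given the reports of others, an agent faces a menu of attainable objects. His \textit{demand} is the set of objects he likes best in that menu. A mechanism is \textit{demand-nonbossy} if a change of report that leaves an agent's demand unchanged leaves the welfare of the others unchanged. For strategy-proof mechanisms under strict preferences, this is ordinary nonbossiness.

Our main result is that the allocations selected by mechanisms with the four properties are, up to indifference, exactly the outcomes of GTTC (Theorem~\ref{thm:main}). One direction is a counterpart of Ma's theorem: the axioms never mention cycles, yet every mechanism that satisfies them agrees in welfare with some run of GTTC at every profile. The other direction says that nothing more is forced. However the agents point in a run of GTTC, some mechanism with the four properties delivers the same welfare at that profile. The theorem also describes these allocations without an algorithm, by a nested sequence of self-sufficient coalitions that we call a \textit{ladder}.

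It follows that every mechanism with the four properties selects from the rectified strong core, and the proof shows that it is also weakly group strategy-proof (Corollary~\ref{cor}). For core selection a weaker nonbossiness condition is enough (Proposition~\ref{prop:class}). On the other hand, the rectified strong core can contain allocations that Ma's three axioms already exclude (Example~\ref{ex:gap}). We do not determine whether nonbossiness can be dropped from Theorem~\ref{thm:main}.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the theorem and explains why the axioms force GTTC outcomes. Section~\ref{sec:cttc} constructs the mechanisms for the converse. Section~\ref{sec:weak} treats weaker axioms, and Section~\ref{sec:concl} concludes. Proofs are in the appendix.

\paragraph{Related literature}
Individually rational, Pareto efficient and strategy-proof mechanisms for weak preferences were found by \citet{am} and \citet{jm}. They were unified and extended by \citet{ak}, \citet{saban} and \citet{plaxton}. \citet{ahmad} proves weak group strategy-proofness for several of them, and \citet{kawase} obtains the same properties under matroid constraints. These papers start from a trading algorithm and establish its properties. We start from an arbitrary mechanism.

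The closest characterization is that of \citet{ehlers}. On the domain of weak preferences, he shows that individual rationality, weak Pareto efficiency, strategy-proofness, nonbossiness and consistency characterize TTC with fixed tie-breaking, up to welfare equivalence. Those rules are not Pareto efficient. Our theorem keeps full Pareto efficiency and needs no consistency axiom, although it characterizes outcomes profile by profile and not whole rules. We know of no earlier result on this domain that derives a trading-cycle structure from axioms that include Pareto efficiency. For markets in which ties arise only between identical houses, \citet{klaus} shows that the characterizations of Ma and Ehlers both fail. Our proofs use reports that her domain excludes.

Several of our tools have precedents. Recovering control rights from a strategy-proof and nonbossy mechanism is the method of \citet{papai} and \citet{pu} for strict preferences, and Lemma~\ref{lem:control} is in their spirit. The coalitions in a ladder resemble the sets of processed agents in the algorithm of \citet{kawase}, which fixes indifference classes and postpones the choice of objects. The mechanisms of Section~\ref{sec:cttc} combine repeated trading among tied objects, as in \citet{am}, with counters that act like prices in the auction algorithm of \citet{bertsekas}. We derive their incentive properties from the irrelevance of the order of cycles, following \citet{plaxton}. The proof of Proposition~\ref{prop:class} ends with the truncation argument of \citet{ma} and \citet{sonmez}.

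\section{Preliminaries}\label{sec:prelim}

\subsection{Housing markets and mechanisms}

Fix a set $I$ of $n$ agents, a set $O$ of $n$ objects, and a bijection $\w:I\to O$ that gives the endowments. A preference $R_i$, also written $\succsim_i$, is a complete and transitive relation on $O$, with strict part $\succ_i$ and indifference part $\sim_i$. A profile is a list $R=(R_i)_{i\in I}$. Write $B_i(X)$ for the set of $i$'s best objects in $X\subseteq O$, and $\I_i(o)$ for his indifference class containing $o$. The symbol $[x,y]$ denotes a preference that ranks $x$ alone first and $y$ alone second. If $x=y$, it denotes one that ranks $x$ alone first.

An \textbf{allocation} is a bijection $\mu:I\to O$. It is \textbf{individually rational} if $\mu(i)\succsim_i\w(i)$ for all $i$. It is \textbf{Pareto efficient} if no allocation is weakly better for all agents and strictly better for one. Allocations $\mu$ and $\mu'$ are \textbf{indifferent} if $\mu(i)\sim_i\mu'(i)$ for all $i$.

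A \textbf{mechanism} $f$ assigns an allocation $f(R)$ to \textit{every} profile of weak preferences. It is individually rational or Pareto efficient if all its outcomes are. The \textbf{menu} and the \textbf{demand} of agent $i$ are
\[
M_i(R_{-i})=\{f_i(R'_i,R_{-i}):R'_i\text{ a preference}\},\qquad D_i(R)=B_i\big(M_i(R_{-i})\big),
\]
where the best objects are taken according to $R_i$. The mechanism is \textbf{strategy-proof} if $f_i(R)\in D_i(R)$ for all $i$ and $R$. It is \textbf{weakly group strategy-proof} if no coalition can ever make all its members strictly better off by changing their reports.

\subsection{Rectified strong core and GTTC}

A coalition $C$ \textbf{weakly blocks} $\mu$ via an allocation $\sigma$ if $\sigma(C)=\w(C)$, all members weakly prefer $\sigma$, and some member strictly prefers it. The \textbf{strong core} is the set of allocations that cannot be weakly blocked. The \textbf{weak core} is defined in the same way, with all members required to gain strictly.

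\begin{definition}[\citealp{zhang}]
A coalition $C$ \textbf{rectification blocks} $\mu$ via $\sigma$ if it weakly blocks $\mu$ via $\sigma$ and $\I_i(\mu(i))\subseteq\w(C)$ for every $i\in C$ with $\sigma(i)\sim_i\mu(i)$. The \textbf{rectified strong core} is the set of allocations that no coalition rectification blocks.
\end{definition}

In GTTC, agents initially hold their endowments. A \textit{favorite} of a remaining agent is one of his best remaining objects, and he is \textit{satisfied} if he holds a favorite. A \textit{beneficial cycle} is a cycle of remaining agents, at least one of them unsatisfied, in which each points to the holder of one of his favorites. The algorithm repeats three stages until nobody remains.
\begin{itemize}
\item \textbf{Departure.} As long as some nonempty group of satisfied agents holds all the favorites of its members, remove such a group with its holdings.
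\item \textbf{Pointing.} Every remaining agent points to the holder of one of his favorites, in any way that creates a beneficial cycle.
\item \textbf{Trading.} In every beneficial cycle so created, each agent takes the object of the agent he points to.
\end{itemize}

We use the following results of \citet[Theorem~1 and Proposition~2]{zhang}. All outcomes of GTTC lie in the rectified strong core. That core is contained in the weak core, and it equals the strong core if the strong core is nonempty. It is immediate from the definition that an allocation indifferent to a member of the rectified strong core is also a member.

\section{Demand-nonbossy mechanisms}\label{sec:main}

\subsection{Definitions and main result}

Nonbossiness \citep{satt} asks that an agent who does not change his own assignment change nobody else's. With ties it conflicts with Ma's axioms \citep{bde,jm}. A three-agent market shows why.

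\begin{example}[Ordinary nonbossiness is too strong]\label{ex:three}
Agents $1,2,3$ own $a,b,c$ and have the preferences of \citet[Example~5]{zhang}:
\begin{center}
\begin{tabular}{ccc}
$\succsim_1$&$\succsim_2$&$\succsim_3$\\ \hline
$b$&$a,c$&$b$\\
$c$&$b$&$a$\\
$a$& &$c$
\end{tabular}
\end{center}
The Pareto efficient allocations are $(b,c,a)$ and $(c,a,b)$. By symmetry, suppose that a mechanism satisfying Ma's axioms selects the first. If agent 2 reports $[c,a]$, the profile becomes strict, and Ma's theorem gives the TTC outcome $(a,c,b)$. Agent 2 keeps $c$, but $b$ moves from agent 1 to agent 3.
\end{example}

Agent 2 has withdrawn his willingness to take $a$, an object he could have obtained. His demand has shrunk from $\{a,c\}$ to $\{c\}$. Our axiom lets a mechanism respond to such changes.

\begin{definition}
A mechanism $f$ is \textbf{demand-nonbossy} if, for all $R$, $i$ and $R'_i$,
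\[
D_i(R'_i,R_{-i})=D_i(R)\quad\Longrightarrow\quad f_j(R'_i,R_{-i})\sim_j f_j(R)\ \text{ for all }j\ne i.
\]
\end{definition}

We refer to individual rationality, Pareto efficiency, strategy-proofness and demand-nonbossiness as \textbf{the four axioms}.

Now fix a profile $R$ and an allocation $\mu$, and write $F_i=\I_i(\mu(i))$. A \textbf{placement} of $A\subseteq I$ is an injection $\tau:A\to O$ with $\tau(i)\in F_i$ for all $i\in A$. The restriction of $\mu$ is always one. The set $A$ is \textbf{self-sufficient} if it has a placement onto $\w(A)$. Let $K(A)$ be the set of objects used by \textit{every} placement of $A$. These are the objects that $A$ cannot release while its members stay in their classes $F_i$. In particular, $K(\emptyset)=\emptyset$.

\begin{definition}
A \textbf{ladder} for $\mu$ is a sequence $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_m=I$ of self-sufficient sets such that, for every $k\ge1$ and every $i\in A_k\setminus A_{k-1}$,
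\[
\{o\in O:o\succ_i\mu(i)\}\subseteq K(A_{k-1}).
\]
\end{definition}

Indifferent allocations have the same ladders. In Example~\ref{ex:three}, the sequence $\emptyset,\{1,2\},I$ is a ladder for $(b,c,a)$. Agents 1 and 2 can reach their top classes by exchanging endowments, $K(\{1,2\})=\{b\}$, and $b$ is the only object that agent 3 strictly prefers to his assignment. Note that a coalition in a ladder need not end up with its own endowments.

\begin{theorem}\label{thm:main}
For every profile $R$ and every allocation $\mu$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mu$ is indifferent to $f(R)$ for some individually rational, Pareto efficient, strategy-proof and demand-nonbossy mechanism $f$ on the domain of all weak preferences.
\item[(b)] $\mu$ has a ladder.
\item[(c)] $\mu$ is indifferent to an outcome of GTTC.
\end{enumerate}
The mechanism in (a) can be chosen to run in polynomial time.
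\end{theorem}

Proposition~\ref{prop:ladder} below gives (a)$\Rightarrow$(b), and Proposition~\ref{prop:gttc} gives (b)$\Rightarrow$(c). Propositions~\ref{prop:axioms} and~\ref{prop:simulate} give (c)$\Rightarrow$(a) and the last assertion.

\subsection{From the axioms to trading cycles}

Given a mechanism $f$ and a profile $R$, call $A\subseteq I$ \textbf{settled} if its members' reports alone fix their welfare:
\[
f_i(R_A,R'_{-A})\sim_i f_i(R)\quad\text{for all }i\in A\text{ and all }R'_{-A}.
\]

\begin{proposition}\label{prop:ladder}
If $f$ satisfies the four axioms, then at every profile $R$ the allocation $f(R)$ has a ladder consisting of settled sets.
\end{proposition}

Under strict preferences, one knows in advance which coalition should be settled first, namely a top trading cycle. With ties the top cycles overlap, and different mechanisms honor different ones. The coalition therefore has to be extracted from the mechanism.

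To find the first one, fix the top classes of a set $J$ of agents. Ask whether each object is still guaranteed to be in the menu of some particular agent outside $J$. This holds for $J=\emptyset$ by individual rationality, and it fails for $J=I$. Take a minimal $J$ for which it fails, say at the object $o$. Minimality puts $o$ in the menu of \textit{every} member of $J$. All members can thus use the same object as a fallback, in place of their separate endowments. When they do, Pareto efficiency and a counting argument show that all of them obtain their top classes. Appendix~\ref{app:ladder} carries out this argument at each level of the ladder.

\begin{proposition}\label{prop:gttc}
Every allocation that has a ladder is indifferent to an outcome of GTTC.
\end{proposition}

\begin{corollary}\label{cor}
A mechanism that satisfies the four axioms selects from the rectified strong core. Hence it selects from the weak core, and from the strong core whenever that is nonempty. It is also weakly group strategy-proof.
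\end{corollary}

Both results are proved in Appendix~\ref{app:gttc}.

\section{Selecting a given outcome of GTTC}\label{sec:cttc}

A run of GTTC specifies pointers at a single profile, and they may follow no fixed priority. We need a family of mechanisms rich enough to reproduce any run and still satisfy the axioms at all other profiles. We obtain one by counting how often each object has been traded.

Fix an order on $O$. A \textbf{cost schedule} $c$ gives, for each agent $i$ and object $o$, a nondecreasing function $c_{io}$ from the nonnegative integers to themselves, with $c_{io}(\ell)=\ell$ for all $\ell>n$. The simplest example is $c_{io}(\ell)=\ell$. Costs serve only to break ties. Put $L=2n+2$.

\begin{center}\textbf{Counted Top Trading Cycles}\end{center}

Initially every agent holds his endowment, and every object $o$ has counter $\ell_o=0$.

\textbf{Step} $t\ge1$: If some agent remains, perform three stages.
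\begin{itemize}
\item \textbf{Pointing.} Each remaining agent $i$ points to the favorite $o$ with the least cost $c_{io}(\ell_o)$, using the fixed order when costs are equal. Each remaining object points to its holder.
\item \textbf{Trading.} Choose any one cycle. It need not be beneficial, and it may contain a single agent. Give each of its agents the object he points to, and add one to the counter of each of its objects.
\item \textbf{Departure.} Each object whose counter has reached $L$ leaves with its holder.
\end{itemize}

The procedure ends within $nL$ steps, so it takes polynomial time.

\begin{proposition}\label{prop:axioms}
For every cost schedule $c$, the outcome does not depend on which cycles are chosen, and the resulting mechanism $f^c$ satisfies the four axioms.
\end{proposition}

\begin{proposition}\label{prop:simulate}
For every profile $R$ and every outcome $\mu$ of GTTC at $R$, there is a cost schedule $c$ such that $f^c(R)$ is indifferent to $\mu$.
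\end{proposition}

Since costs never fall, clearing one cycle does not disturb another, and the incentive properties follow from this. The costs at counters above $n$ secure efficiency. The costs at lower counters are free, and they have enough room to encode a whole run of GTTC. The proofs are in Appendix~\ref{app:cttc}.

\section{Weaker axioms}\label{sec:weak}

Call $f$ \textbf{class-nonbossy} if the following holds. Whenever the indifference class of $f_i(R)$ under $R_i$ equals that of $f_i(R'_i,R_{-i})$ under $R'_i$, every other agent is indifferent between the two outcomes. Under strategy-proofness, an agent's demand is the intersection of this class with his menu. So a strategy-proof and demand-nonbossy mechanism is class-nonbossy.

\begin{proposition}\label{prop:class}
Every individually rational, Pareto efficient, strategy-proof and class-nonbossy mechanism selects from the rectified strong core.
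\end{proposition}

The proof, in Appendix~\ref{app:class}, gives an incentive reading of Zhang's blocking condition. Without disturbing anyone's welfare, a member who would gain from a block can move his target object to the top of his report. An unaffected member can likewise move his indifference class to the top, but splitting the class may change the outcome. The coalition can enforce its trade once it owns everything that its members rank first. For an unaffected member, this means owning his whole class.

The next example shows that the gap between GTTC and the rectified strong core persists up to indifference, and that dropping nonbossiness would not make the whole core attainable.

\begin{example}[A core allocation that Ma's axioms exclude]\label{ex:gap}
Agents $1,2,3,4$ own $a,b,c,d$ and have these preferences:
\begin{center}
\begin{tabular}{cccc}
$\succsim_1$&$\succsim_2$&$\succsim_3$&$\succsim_4$\\ \hline
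$c$&$a,b,c,d$&$b$&$c$\\
$b$& &$d$&$d$\\
$a$& &$c$&$a$\\
$d$& &$a$&$b$
\end{tabular}
\end{center}
\citet[Example~8]{zhang} shows that $\mu=(b,a,d,c)$ is in the rectified strong core. No other allocation is indifferent to it. Suppose that an individually rational, Pareto efficient and strategy-proof mechanism selects $\mu$. Then $b$ is not in agent 3's menu, so he receives $c$ if he reports $[b,c]$. At that profile agent 4 receives $d$ by individual rationality, and $b$ goes to agent 1 or 2. Either one weakly prefers $c$ to $b$, so an exchange with agent 3 is a Pareto improvement. This is a contradiction.
\end{example}

\section{Conclusion}\label{sec:concl}

GTTC was introduced to prove that a core is nonempty, with incentives set aside. On the domain of all weak preferences, its outcomes are, up to indifference, precisely the allocations compatible with individual rationality, Pareto efficiency, strategy-proofness and demand-nonbossiness. These axioms thus lead into the rectified strong core, and ladders identify the part of it that they reach.

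Two questions remain. Ma's theorem needs no nonbossiness, and we do not know whether his three axioms alone force a ladder under weak preferences. Also, Theorem~\ref{thm:main} determines what can be selected at each profile, but not which selections at different profiles fit together into one mechanism.

\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{prop:ladder}}\label{app:ladder}

Throughout this appendix, $f$ satisfies the four axioms.

\begin{lemma}\label{lem:control}
Suppose that, at some profile, agent $r$ ranks $o$ alone first and receives it, while another agent $q$ reports $[o,\w(q)]$. Then $r$ still receives $o$ after any change in $q$'s report.
\end{lemma}

\begin{proof}
Hold all other reports fixed, and write profiles as (report of $r$, report of $q$). Let $w=\w(q)$ and $P=[o,w]$, and let $R_r$ be the given report of $r$. Since $q$ does not receive $o$ at $(R_r,P)$, we have $w\ne o$ and $o\notin M_q(R_r)$. Also $o\in M_r(P)$.

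Take any report $R'_q$. Obtain $Q$ from it by moving $o$ alone to the top and keeping the ranking of the other objects. Against $R_r$, the reports $R'_q$ and $Q$ give the same demand. By demand-nonbossiness, it suffices to show that $r$ receives $o$ at $(R_r,Q)$. Suppose not, so that $o\notin M_r(Q)$. We examine four profiles in turn.
\begin{enumerate}
\item At $([w,o],P)$, agent $r$ receives $w$ or $o$, because $o\in M_r(P)$. So does $q$, by individual rationality. Pareto efficiency gives $w$ to $r$ and $o$ to $q$.
\item At $([w,o],Q)$, the demand of $q$ is still $\{o\}$. So $q$ receives $o$ and, by demand-nonbossiness, $r$ receives $w$.
\item At $([o,w],Q)$, the demand of $r$ is still $\{w\}$, because $o\notin M_r(Q)$. So $q$ still receives $o$.
\item At $([o,w],P)$, agent $q$ therefore receives $o$, by strategy-proofness.
\end{enumerate}
But $o\in M_r(P)$, so $r$ receives $o$ at the last profile. This is a contradiction.
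\end{proof}

Fix $R$ and let $\mu=f(R)$. The empty set is settled. Every settled set $A$ is self-sufficient: if the other agents rank their endowments alone first, they keep them, and the outcome restricts to a placement of $A$ onto $\w(A)$. The proposition therefore follows by applying the next lemma repeatedly.

\begin{lemma}
Let $A\ne I$ be settled. There is a nonempty $J\subseteq I\setminus A$ such that $A\cup J$ is settled and $\mu(i)\in B_i(O\setminus K(A))$ for every $i\in J$.
\end{lemma}

\begin{proof}
Write $K=K(A)$. Using the preferences in $R$, define
\[
E_i=F_i\quad(i\in A),\qquad E_i=B_i(O\setminus K)\quad(i\notin A).
\]
For $J\subseteq I\setminus A$, a \textit{$J$-profile} is a profile at which each $i\in A$ reports $R_i$, and each $i\in J$ reports a preference whose set of best objects in $O\setminus K$ is $E_i$. The agents outside $A\cup J$ may report anything. Since $A$ is settled, at every $J$-profile its members receive objects in their sets $E_i$, and together they receive all of $K$. Hence the menus of the agents outside $A$ are disjoint from $K$. In particular, at a $J$-profile,
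\begin{equation}\label{eq:demand}
\text{if the menu $M_i$ of $i\in J$ meets $E_i$, then his demand is $M_i\cap E_i$.}
\end{equation}

Say that an agent outside $A\cup J$ \textit{controls} an object \textit{at $J$} if it is in his menu at every $J$-profile. Let $U(J)$ be the set of objects in $O\setminus K$ that no such agent controls at $J$. We have $U(I\setminus A)=O\setminus K$, which is nonempty because $|K|\le|A|<n$. Choose $J$ minimal under inclusion with $U(J)\ne\emptyset$. For now $J$ may be empty. Write $U=U(J)$, fix $o\in U$, and call the agents outside $A\cup J$ \textit{outsiders}.

\medskip
\noindent\textbf{Step 1.} \textit{At every $J$-profile, the menu of each $i\in J$ contains $U$.}

Let $x\in U$. By minimality, some agent controls $x$ at $J\setminus\{i\}$. He is either $i$ or an outsider. Every $J$-profile is a $(J\setminus\{i\})$-profile, so $x$ is in his menu at every $J$-profile. Since $x\in U$, he is not an outsider. This proves Step 1.

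\medskip
For $i\in J$, let $T_i$ be a preference with top class $E_i$, followed by $o$ alone if $o\notin E_i$. By Step 1,
\begin{equation}\label{eq:fallback}
\text{at a $J$-profile, an agent $i\in J$ who reports $T_i$ receives an object in $E_i\cup\{o\}$.}
\end{equation}
Let $R^\circ$ be the $J$-profile at which each $i\in J$ reports $T_i$ and each outsider $j$ reports $[o,\w(j)]$. Put $\nu=f(R^\circ)$.

\medskip
\noindent\textbf{Step 2.} \textit{No outsider receives $o$ under $\nu$.}

Suppose that the outsider $r$ does. Let $R'$ be any $J$-profile. Starting from $R^\circ$, change the reports of the outsiders other than $r$ to those in $R'$, one at a time. By Lemma~\ref{lem:control}, $r$ keeps $o$. By \eqref{eq:fallback}, every $i\in J$ then receives an object in $E_i$.

Next change the reports of the members of $J$ to those in $R'$, one at a time. Suppose that, before a change, $r$ receives $o$ and every $j\in J$ receives an object in $E_j$. By \eqref{eq:demand}, the agent $i$ whose report changes keeps the same demand, a subset of $E_i$. By demand-nonbossiness, $r$ keeps $o$, and every other $j\in J$ receives an object that his current report ties with the previous one. That object lies outside $K$, so it belongs to $E_j$.

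Thus $r$ receives $o$ at $(R^\circ_r,R'_{-r})$. Since $R'$ was arbitrary, $r$ controls $o$ at $J$. This contradicts $o\in U$.

\medskip
\noindent\textbf{Step 3.} \textit{There are sets $G\subseteq A\cup J$ and $Z\subseteq O$ such that $o\in Z$, $|G|=|Z|$, and $E_i\subseteq Z$ for all $i\in G$. Moreover, $J\neq\emptyset$.}

For every $i\in A\cup J$, draw an arrow from $\nu(i)$ to each object in $E_i$. Under $R^\circ$, agent $i$ weakly prefers each of these objects to $\nu(i)$. Let $Z$ be the set of objects reachable from $o$, including $o$ itself.

Suppose that $Z$ contains $\nu(j)$ for an outsider $j$. Take a shortest path $o=x_0\to x_1\to\dots\to x_p=\nu(j)$. By Step 2, $p\ge1$. Give $x_{t+1}$ to the holder of $x_t$ for each $t<p$, and give $o$ to $j$. Under $R^\circ$ nobody loses and $j$ gains, which contradicts Pareto efficiency.

So $G=\nu^{-1}(Z)$ lies in $A\cup J$, and $E_i\subseteq Z$ for all $i\in G$. If $G\subseteq A$, then every placement of $A$ maps $G$ onto $Z$, and so $o\in K$, which is false. Hence $J\ne\emptyset$.

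\medskip
\noindent\textbf{Step 4.} \textit{At every $J$-profile, each $i\in J$ receives an object in $E_i$.}

First let every $i\in J$ report $T_i$. Whatever the outsiders report, each $i\in G$ receives an object in $E_i\cup\{o\}\subseteq Z$, so $G$ receives all of $Z$. Hence no outsider controls an object of $Z$ at $J$, and $Z\setminus K\subseteq U$.

For $i\in G\cap J$ we now have $E_i\subseteq Z\setminus K\subseteq U$. By Step 1 and \eqref{eq:demand}, he receives an object in $E_i$ at every $J$-profile. The same holds for $i\in G\cap A$. So $G$ receives all of $Z$, and in particular $o$, at every $J$-profile.

Finally, take $i\in J\setminus G$ and any $J$-profile. If $i$ switches to $T_i$, the result is again a $J$-profile, so he does not receive $o$. By \eqref{eq:fallback}, he receives an object in $E_i$. His menu therefore meets $E_i$, and \eqref{eq:demand} completes the step.

\medskip
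Every profile at which the members of $A\cup J$ report as in $R$ is a $J$-profile. Applied to $R$ itself, Step 4 gives $\mu(i)\in E_i$, and hence $E_i\subseteq F_i$, for all $i\in J$. Applied to the other such profiles, it shows that $A\cup J$ is settled.
\end{proof}

\section{Proofs of Proposition \ref{prop:gttc} and Corollary \ref{cor}}\label{app:gttc}

A \textit{serial run} alternates the departure stage of GTTC with the clearing of a single beneficial cycle, until nobody remains. Satisfied agents stay satisfied until they depart, and each cycle satisfies a new agent. So a serial run has at most $n$ cycles. We write $h$ for the current holdings, including those of departed agents.

\begin{lemma}\label{lem:serial}
Serial runs and runs of GTTC have the same set of outcomes.
\end{lemma}

\begin{proof}
If a group can depart and other agents depart first, its remaining members can still depart together. Hence, for fixed holdings, all maximal sequences of departures remove the same agents. Departed agents never trade, so the state after a departure stage is determined by $h$.

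Let $Y$ and $Y'$ be disjoint beneficial cycles, and clear $Y'$. No member of $Y$ then departs, because the first departing group to meet $Y$ would contain all of $Y$, including an unsatisfied agent. So $Y$ remains a beneficial cycle. Disjoint beneficial cycles can therefore be cleared together or in any order, with the same resulting state. In particular, every run of GTTC can be made serial.

Conversely, consider a serial run from a state that follows a departure stage and in which some agent remains. Draw an edge from each remaining agent to the holder of each of his favorites. Let $S$ be a strongly connected component with no outgoing edge. It contains an unsatisfied agent, since otherwise it could depart. Until a cleared cycle meets $S$, the holdings and favorites of its members do not change, and none departs, since a departing group that meets $S$ must contain $S$. So some cycle of the run meets $S$. The first one, $Y_S$, lies within $S$, is disjoint from all earlier cycles, and is already a beneficial cycle at the present state.

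By the second paragraph, we can move all the cycles $Y_S$ to the front of the run without changing its outcome. Let their members point along them, and let every other agent point along a shortest path to their union. This creates exactly the cycles $Y_S$, so clearing them is a step of GTTC. Induction on the number of cycles finishes the proof.
\end{proof}

\begin{lemma}\label{lem:closed}
If $\tau$ is a placement of $A$ and $\tau(i)\in K(A)$, then $F_i\subseteq K(A)$.
\end{lemma}

\begin{proof}
For every $j\in A$, draw an arrow from $\tau(j)$ to each object in $F_j$. Let $Z$ be the set of objects reachable from $\tau(i)$. If $Z$ contained an object outside $\tau(A)$, shifting agents along a shortest path to it would give a placement that avoids $\tau(i)$. So $Z\subseteq\tau(A)$. The $|Z|$ agents $j\in\tau^{-1}(Z)$ all have $F_j\subseteq Z$, so every placement uses all of $Z$. Thus $F_i\subseteq Z\subseteq K(A)$.
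\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gttc}]
Let $A_0,\dots,A_m$ be a ladder for $\mu$. Self-sufficiency gives $K(A_{k-1})\subseteq\w(A_{k-1})$. So no $i\in A_k\setminus A_{k-1}$ strictly prefers $\w(i)$ to $\mu(i)$, and $\mu$ is individually rational.

We construct a serial run in which every agent $i$ who trades receives an object in $F_i$. Let $X$ denote the set of objects that have departed. Throughout such a run:
\begin{enumerate}
\item[(i)] every departed agent $i$ has $h(i)\in F_i\subseteq X$;
\item[(ii)] every satisfied agent $i$ has $h(i)\in F_i$.
\end{enumerate}
To see this, note first that (i) implies (ii). Only a satisfied agent $i$ who has never traded needs checking. By (i), $\mu$ maps the departed agents onto $X$, so $\mu(i)$ remains. Hence $\w(i)\succsim_i\mu(i)$, and individual rationality gives $\w(i)\in F_i$. In turn, (ii) shows that each departure preserves (i): for a departing agent $i$, the remaining objects of $F_i$ are his favorites, and they leave with his group.

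Suppose that some agents remain after a departure stage. One of them is unsatisfied, since otherwise all could depart. Let $k$ be the least index such that $A_k$ contains an unsatisfied remaining agent. This index never decreases during the run, and we shall always choose the cycle within $A_k$. Hence $h(A_k)=\w(A_k)$.

Every member of $A_{k-1}$ is satisfied or has departed, so $h$ restricts to a placement of $A_{k-1}$. If any objects of $K(A_{k-1})$ remained, their holders would form a group that can depart, by Lemma~\ref{lem:closed}. So $K(A_{k-1})\subseteq X$. It follows that, for each remaining $i\in A_k$, every remaining object in $F_i$ is a favorite. This holds by (ii) if $i\in A_{k-1}$, and by the definition of a ladder otherwise.

Let $\tau$ be a placement of $A_k$ onto $\w(A_k)=h(A_k)$. By (i), $\tau$ maps the departed members of $A_k$ into, and hence onto, the set $X\cap h(A_k)$ of objects they hold. So it maps the remaining members onto the objects that they hold. Let each remaining $i\in A_k$ point to the holder of $\tau(i)$. This is a permutation, and its cycle through an unsatisfied agent is beneficial. Clear that cycle. It lies in $A_k$ and gives each of its members $i$ an object in $F_i$, as required.

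When the run ends, (i) shows that its outcome is indifferent to $\mu$. By Lemma~\ref{lem:serial}, it is an outcome of GTTC.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The statements about cores follow from Propositions~\ref{prop:ladder} and~\ref{prop:gttc} and the results quoted in Section~\ref{sec:prelim}. Now let a coalition $C$ misreport at $R$. Take a ladder of settled sets for $f(R)$, the least $k$ such that $A_k$ meets $C$, and $i\in A_k\cap C$. The members of $A_{k-1}$ report truthfully, so they still receive all of $K(A_{k-1})$. This set contains every object that $i$ strictly prefers to $f_i(R)$. So $i$ does not gain.
\end{proof}

\section{Proofs of Propositions \ref{prop:axioms} and \ref{prop:simulate}}\label{app:cttc}

In counted TTC, an object leaves only with its holder. So once an agent has been in a cycle, he holds a favorite until he departs. All the objects he holds from that cycle on, including his final assignment, are indifferent for him.

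\begin{proof}[Proof of Proposition \ref{prop:axioms}]
(\textbf{Order independence}) Distinct cycles at the same step are disjoint. Clearing one of them changes only the holders and counters of its own objects, and each of these objects either leaves or becomes weakly more costly. An agent in another cycle therefore keeps pointing to the same object. So the other cycle survives, and clearing the two in either order leads to the same state.

Now use induction on $\sum_o(L-\ell_o)$. Take two runs from the same state. If they start with the same cycle, the induction hypothesis applies directly. Otherwise, it lets us assume that each clears the other's first cycle second. They then reach a common state, and so have the same outcome.

(\textbf{Individual rationality, strategy-proofness and demand-nonbossiness}) Fix $i$ and $R_{-i}$. Clear cycles that do not contain $i$ for as long as there are any. This can be done without reference to $R_i$. Let $V$ be the set of objects that then remain. It contains $\w(i)$, which $i$ still holds.

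From every object in $V$ the pointers now lead to $i$. So whichever object $i$ points to, he closes a cycle, and his final assignment lies in $B_i(V)$. His menu is therefore $V$ and his demand is $B_i(V)$. This proves strategy-proofness and individual rationality. From that cycle until he departs, $i$ holds an object in $B_i(V)$, so his favorites are the remaining objects of $B_i(V)$. The rest of the procedure thus depends on $R_i$ only through his demand. This proves demand-nonbossiness.

(\textbf{Pareto efficiency}) Let $\mu$ be the outcome. Suppose that $\sigma$ is weakly better for everyone and that $\sigma(j)\succ_j\mu(j)$. Consider the moment just before the first cycle containing $j$ is cleared. Agent $j$ holds $\w(j)$, whose counter is $0$. He is about to receive a favorite that is indifferent to $\mu(j)$, so $\sigma(j)$ has left and has counter $L$. At most $n-2$ counters lie strictly between $0$ and $L$. Hence some $g\in\{n+2,\dots,2n+1\}$ is not the counter of any object. Let $Z=\{o:\ell_o>g\}$, and let $G$ be the set of holders of these objects, departed or not.

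Suppose that $i\in G$ holds $o$, and let $o'\succsim_i o$. Agent $i$ received $o$ in the most recent cycle containing it, at cost $\ell_o-1\ge g$. At that time, $o'$ had either left or was a favorite of $i$ with cost at least $g$. Costs at counters up to $n$ are at most $n+1<g$, and costs at higher counters equal the counters. In both cases, then, the counter of $o'$ was at least $g$. It has not fallen and is not now equal to $g$, so $o'\in Z$.

Since $\sigma(i)\succsim_i\mu(i)\sim_i o$, we obtain $\sigma(G)\subseteq Z$, and hence $\sigma(G)=Z$. But $\sigma(j)\in Z$ and $j\notin G$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:simulate}]
By Lemma~\ref{lem:serial}, $\mu$ is the outcome of a serial run with cycles $Y_1,\dots,Y_p$, where $p\le n$. Let $N_t(o)$ be the number of cycles among $Y_1,\dots,Y_{t-1}$ in which $o$ is traded. Define
\[
c_{io}(\ell)=\min\{t: Y_t\text{ gives $o$ to $i$, and }N_t(o)\ge\ell\}
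\]
if this set is nonempty, and $c_{io}(\ell)=\max\{\ell,n+1\}$ otherwise. The set is contained in $\{1,\dots,n\}$, shrinks as $\ell$ grows, and is empty for $\ell>n$. So $c$ is a cost schedule.

By order independence we may choose the cycles of counted TTC. We make it follow the serial run, maintaining three conditions:
\begin{itemize}
\item the two procedures have the same remaining agents, with the same holdings;
\item the counter of each remaining object is the number of times it has been traded in the serial run;
\item each departed agent is indifferent between his assignments in the two procedures.
\end{itemize}

Suppose that a group $G$ departs in the serial run. Its members hold favorites, and all their favorites are held within $G$. In counted TTC they therefore point within $G$, and some cycle lies within $G$. Clear it. Each member receives an object indifferent to the one he held. The members who remain still hold favorites, and they hold all of one another's favorites. Repeat until all of $G$ has left. No other holdings or counters change, so the three conditions are preserved.

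Suppose that the serial run clears $Y_t$, which gives $o$ to $i$. The current counters of the remaining objects are given by $N_t$. If $i$ received an object $x$ in a cycle $Y_s$ with $s<t$, then $N_s(x)<N_t(x)$. So no $s<t$ belongs to the set defining $c_{ix}(N_t(x))$. Hence $c_{io}(N_t(o))=t$, whereas $c_{ix}(N_t(x))>t$ for every remaining $x\ne o$. Since $o$ is a favorite of $i$, he points to it. Thus $Y_t$ is a cycle of counted TTC, and we clear it. The counters of its objects are then at most $n<L$, so nobody leaves, and the three conditions are preserved.

When the serial run ends, the third condition says that $f^c(R)$ is indifferent to $\mu$.
\end{proof}

\section{Proof of Proposition \ref{prop:class}}\label{app:class}

Suppose that $C$ rectification blocks $\mu=f(R)$ via $\sigma$. For $i\in C$, let $H_i=\{\sigma(i)\}$ if $\sigma(i)\succ_i\mu(i)$, and let $H_i=F_i$ otherwise. In both cases $\sigma(i)\in H_i\subseteq\w(C)$.

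One at a time, let each $i\in C$ switch to a report with top class $H_i$, followed by the class $F_i$ if $H_i\ne F_i$. We claim that every agent $j$ keeps receiving an object in $F_j$. Suppose that this holds before $i$ switches. Then $i$'s menu meets $F_i$ and contains no object that $R_i$ ranks above $F_i$. So he again receives an object in $F_i$, which is an indifference class of both reports. Class-nonbossiness keeps every other agent $j$ in $F_j$.

Call $i\in C$ \textit{disappointed} if he receives no object in $H_i$. At the profile just reached, every member who gains strictly from $\sigma$ is disappointed. A disappointed member has $\w(i)\notin H_i$, by individual rationality. To \textit{truncate} his report is to replace it by one with top class $H_i$, followed by $\w(i)$ alone. As long as some disappointed member has not had his report truncated, truncate it. By strategy-proofness, he is still disappointed immediately afterwards.

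This process ends at a profile at which some member is disappointed and every disappointed member has a truncated report. By individual rationality, those members receive their endowments. Every other $i\in C$ receives an object in $H_i\subseteq\w(C)$. So $C$ receives exactly $\w(C)$. Reassigning these objects according to $\sigma$ gives every member a top object and affects nobody else. This contradicts Pareto efficiency. \qed

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Ahmad(2021)]{ahmad} Ahmad, G. (2021). Group incentive compatibility in the housing market problem with weak preferences. \textit{Games and Economic Behavior} 126, 136--162.

\bibitem[Alcalde-Unzu and Molis(2011)]{am} Alcalde-Unzu, J. and E. Molis (2011). Exchange of indivisible goods and indifferences: The top trading absorbing sets mechanisms. \textit{Games and Economic Behavior} 73, 1--16.

\bibitem[Aziz and de Keijzer(2012)]{ak} Aziz, H. and B. de Keijzer (2012). Housing markets with indifferences: A tale of two mechanisms. \textit{Proceedings of the AAAI Conference on Artificial Intelligence} 26.

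\bibitem[Bertsekas(1988)]{bertsekas} Bertsekas, D. P. (1988). The auction algorithm: A distributed relaxation method for the assignment problem. \textit{Annals of Operations Research} 14, 105--123.

\bibitem[Bogomolnaia et al.(2005)]{bde} Bogomolnaia, A., R. Deb and L. Ehlers (2005). Strategy-proof assignment on the full preference domain. \textit{Journal of Economic Theory} 123, 161--186.

\bibitem[Ehlers(2014)]{ehlers} Ehlers, L. (2014). Top trading with fixed tie-breaking in markets with indivisible goods. \textit{Journal of Economic Theory} 151, 64--87.

\bibitem[Jaramillo and Manjunath(2012)]{jm} Jaramillo, P. and V. Manjunath (2012). The difference indifference makes in strategy-proof allocation of objects. \textit{Journal of Economic Theory} 147, 1913--1946.

\bibitem[Kawase(2026)]{kawase} Kawase, Y. (2026). Top trading cycles with indifferences under matroid constraints. arXiv:2609.32337.

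\bibitem[Klaus(2026)]{klaus} Klaus, B. (2026). On the difficulty of characterizing top trading cycles with identical houses. arXiv:2611.03251.

\bibitem[Ma(1994)]{ma} Ma, J. (1994). Strategy-proofness and the strict core in a market with indivisibilities. \textit{International Journal of Game Theory} 23, 75--83.

\bibitem[P\'apai(2000)]{papai} P\'apai, S. (2000). Strategyproof assignment by hierarchical exchange. \textit{Econometrica} 68, 1403--1433.

\bibitem[Plaxton(2013)]{plaxton} Plaxton, C. G. (2013). A simple family of top trading cycles mechanisms for housing markets with indifferences. \textit{Proceedings of the 24th International Conference on Game Theory}.

\bibitem[Pycia and \"Unver(2017)]{pu} Pycia, M. and M. U. \"Unver (2017). Incentive compatible allocation and exchange of discrete resources. \textit{Theoretical Economics} 12, 287--329.

\bibitem[Roth and Postlewaite(1977)]{rp} Roth, A. E. and A. Postlewaite (1977). Weak versus strong domination in a market with indivisible goods. \textit{Journal of Mathematical Economics} 4, 131--137.

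\bibitem[Saban and Sethuraman(2013)]{saban} Saban, D. and J. Sethuraman (2013). House allocation with indifferences: A generalization and a unified view. \textit{Proceedings of the 14th ACM Conference on Electronic Commerce}, 803--820.

\bibitem[Satterthwaite and Sonnenschein(1981)]{satt} Satterthwaite, M. A. and H. Sonnenschein (1981). Strategy-proof allocation mechanisms at differentiable points. \textit{Review of Economic Studies} 48, 587--597.

\bibitem[Shapley and Scarf(1974)]{ss} Shapley, L. and H. Scarf (1974). On cores and indivisibility. \textit{Journal of Mathematical Economics} 1, 23--37.

\bibitem[S\"onmez(1999)]{sonmez} S\"onmez, T. (1999). Strategy-proofness and essentially single-valued cores. \textit{Econometrica} 67, 677--689.

\bibitem[Zhang(2025)]{zhang} Zhang, J. (2025). Rectified strong core in Shapley-Scarf housing markets with indifferences. arXiv preprint, first posted November 2025.

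\end{thebibliography}

\end{document}
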